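# MINKOWSKI SUBLEVEL SETS, MARGINAL FUNCTIONS AND UNIQUENESS OF THE NORMAL OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal operators to the sublevel sets and to the strict sublevel sets of a quasiconvex function respect partial minimization: when minima are attained, the normals of the marginal function are exactly the Lagrange multipliers. The adjusted normal operator of Aussel and Hadjisavvas reconciles quasimonotonicity with cone-upper semicontinuity, but it loses this property. We obtain all three properties, the last under a compactness assumption, by filling the flat parts with Minkowski combinations of the two sublevel sets. The construction applies in any Banach space to lower semicontinuous quasiconvex functions whose sublevel sets above the infimum have interior points and satisfy a barrier cone condition, which is automatic for bounded sets. The main result is that it is the only solution with nonzero closed convex values among the constructions that use just these two sets and lie between the two classical operators. The new operator is applied to the elimination of variables in quasiconvex programming.

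**Key words.** Quasiconvexity, normal operator, marginal function, Minkowski combination, quasimonotone operator.

**AMS subject classifications.** Primary: 49J52; Secondary: 26B25, 47H05, 52A05, 90C26, 90C31.

## 1. Introduction

Let $f:X\to\mathbb R\cup\{+\infty\}$ be a lower semicontinuous (lsc) quasiconvex function on a Banach space. Its first order behavior is described by the normal operators $N$ and $N^<$ to its sublevel sets and strict sublevel sets, studied by Borde and Crouzeix [8]. When $f$ has flat parts, $N$ need not be cone-upper semicontinuous (cone-usc) and $N^<$ need not be quasimonotone. Aussel and Hadjisavvas [3] obtained an intermediate operator $N^a$ with both properties by ranking the points of a flat part according to their distance from the strict sublevel set. Their construction was used to eliminate local minima in [1], and further continuity and maximality properties of $N^a$ were found in [6, 9]. De Pascale and Pegon [10] have shown that every cyclically quasimonotone operator on a separable Banach space is contained in a normal operator.

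The adjustment has a cost, however. Both $N$ and $N^<$ satisfy the basic formula of sensitivity analysis: the normals of the marginal function $v(y)=\min\{f(x):Lx=y\}$ are the Lagrange multipliers of the problem. For $N^a$ this fails even when $L$ is an orthogonal projection of $\mathbb R^3$ (Example 2.1). The limiting normal operator of Aussel and Pištěk [4] does have calculus rules, but it reduces to $\{0\}$ inside a flat part. This suggests a question that does not seem to have been raised. *Can the normal operator be adjusted without losing the formula for marginal functions, and in how many ways?*

We show that, among regular constructions based on the two sublevel sets (Definition 4.1), there is exactly one way. In section 2 we define an operator $N^m$ by interpolating between the two sets with Minkowski combinations. The sets are assumed to have interior points and the same barrier cone. In section 3 we prove that $N^m$ is cyclically quasimonotone, that it is nonzero and cone-usc away from the minimizers, and that it satisfies the marginal formula under a compactness assumption. For continuous functions of at least logarithmic growth on a reflexive space, we also recover $N^m$, away from the minimizers, as a limit of rescaled convex subdifferentials.

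Section 4 contains the uniqueness theorem. The competing operators may depend on the norm, and they are not assumed to be cyclically quasimonotone or to be normal to any family of sets. We also show that the barrier cone condition, which $N^a$ does not need, cannot be dropped for polyhedral sets. Section 5 translates these results into statements about quasiconvex programs.

Minkowski interpolation of nested convex sets is a classical tool for building convex functions with prescribed sublevel sets [11, 13, 7], and exponential rescaling is a classical tool of convexification [5]. The closest relative of our uniqueness theorem is the classification of projection covariant operations between convex sets by Gardner, Hug and Weil [12]. There an operation on sets is given from the start. Here only a quasimonotone operator is given, and the interpolating sets have to be extracted from it.

## 2. Definitions and basic properties

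Throughout, $X$ and $Y$ are real Banach spaces and all cones contain $0$. For $C\subseteq X$ and $x\in X$, not necessarily in $C$, we write
$$\sigma_C(x^*)=\sup_{y\in C}\langle x^*,y\rangle,\qquad N_C(x)=\{x^*\in X^*:\sigma_C(x^*)\le\langle x^*,x\rangle\}.$$

An operator $T$ is *cyclically quasimonotone* if there are no points $x_1,\dots,x_n,x_{n+1}=x_1$ and $x_i^*\in T(x_i)$ such that $\langle x_i^*,x_{i+1}-x_i\rangle>0$ for all $i$. It is *quasimonotone* if this holds for $n=2$. A *base* of a convex cone in $X^*$ is a convex set that generates the cone and whose w\*-closure does not contain $0$. Following [3], $T$ is *cone-usc* at $x$ if the cones $T(u)$, for $u$ near $x$ in the set where $T$ is considered, have bases $\Gamma(u)$ such that $\Gamma$ is norm-to-w\* upper semicontinuous at $x$.

Set $S_\lambda=\{f\le\lambda\}$ and $S^<_\lambda=\{f<\lambda\}$. For $x\in\operatorname{dom}f$ and $\lambda=f(x)$, the cones $N(x)$, $N^<(x)$ and $N^a(x)$ are $N_C(x)$ with $C$ equal, respectively, to
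$$S_\lambda,\qquad S^<_\lambda,\qquad \{y\in S_\lambda:\operatorname{dist}(y,S^<_\lambda)\le\operatorname{dist}(x,S^<_\lambda)\}.$$
The last set is understood to be $S_\lambda$ if $x\in\arg\min f$. When several functions are involved, we indicate the function by a subscript.

Let $L:X\to Y$ be a continuous linear surjection. For every $C\subseteq X$,
$$y^*\in N_{LC}(Lx)\iff L^*y^*\in N_C(x).\tag{2.1}$$
The *marginal function* of $f$ is $v(y)=\inf\{f(x):Lx=y\}$. If the infimum is always attained, then the sublevel sets and strict sublevel sets of $v$ are $LS_\lambda$ and $LS^<_\lambda$. By (2.1), both $T=N$ and $T=N^<$ then satisfy, for $y\in\operatorname{dom}v$,
$$T_v(y)=\{y^*\in Y^*: L^*y^*\in T_f(x)\text{ for some }x\in\operatorname{dom}f\text{ with }Lx=y\}.\tag{2.2}$$
The right-hand side is the set of Lagrange multipliers for the constraint $Lx=y$.

**Example 2.1.** In Euclidean $\mathbb R^3$ let
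$$A=[-1,0]^2\times[0,1],\qquad B=\{(a,b,c)\in[-1,3]^3:a\le c\}.$$
Let $f$ be $0$ on $A$, $1$ on $B\setminus A$ and $+\infty$ elsewhere. Take $L(a,b,c)=(a,b)$ and $y=(2,2)$. Since $LA=[-1,0]^2$ and $LB=[-1,3]^2$, we have $N^a_v(y)=\mathbb R_+(1,1)$.

The feasible points are $x=(2,2,c)$ with $2\le c\le3$, and their nearest point in $A$ is $(0,0,1)$. By [3, Prop. 3.1], $N^a_f(x)=\mathbb R_+(2,2,c-1)+N_B(x)$. This cone contains a nonzero vector with third coordinate $0$ only for $c=2$, where $N_B(x)=\mathbb R_+(1,0,-1)$. The multipliers therefore form the ray $\mathbb R_+(3,2)$. For $T=N^a$, the two sides of (2.2) have only $0$ in common.

To repair this defect we change the way in which a flat part is filled.

**Definition 2.1.** A *pair* in $X$ consists of closed convex sets $A\subseteq B$ with $\operatorname{int}A\ne\emptyset$. It is *admissible* if every $x^*\in X^*$ that is bounded above on $A$ is bounded above on $B$. We denote by $\mathcal Q(X)$ the class of proper lsc quasiconvex functions such that $(\overline{S^<_\lambda},S_\lambda)$ is an admissible pair for every real $\lambda>\inf f$.

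A pair is admissible whenever $\operatorname{dist}(\cdot,A)$ is bounded on $B$. In particular, $\mathcal Q(X)$ contains every continuous quasiconvex function that has bounded sublevel sets or has no flat parts.

Every admissible pair comes from a function. Let $\gamma_A$ and $\gamma_B$ be the gauges of $A$ and $B$ centered at a point of $\operatorname{int}A$, and put
$$f_{A,B}=\max\{\min\{\gamma_A,1\},\gamma_B\}.\tag{2.3}$$
Its sublevel sets are $\{\gamma_A\le\lambda\}$ for $\lambda<1$ and $\{\gamma_B\le\lambda\}$ for $\lambda\ge1$. Hence it is a continuous member of $\mathcal Q(X)$, with $S^<_1=\operatorname{int}A$ and $S_1=B$.

Given an admissible pair, let $D$ be the common domain of $\sigma_A$ and $\sigma_B$ (the barrier cone), and let $\delta=\sigma_B-\sigma_A\ge0$ on $D$. For $t\in[0,1]$ set
$$C_t=\overline{(1-t)A+tB}.$$
Then $\sigma_{C_t}$ equals $\sigma_A+t\delta$ on $D$ and $+\infty$ elsewhere, so that
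$$x\in C_t\iff\langle z^*,x\rangle\le\sigma_A(z^*)+t\,\delta(z^*)\quad\forall z^*\in D.\tag{2.4}$$
Thus the sets $C_t$ increase from $A$ to $B$, and for $x\in B$ we may define
$$\tau(x)=\min\{t\in[0,1]:x\in C_t\},\qquad M_{A,B}(x)=N_{C_{\tau(x)}}(x).$$
With $\|z^*\|$ in place of $\delta(z^*)$, the inequalities in (2.4) would describe the set $\{\operatorname{dist}(\cdot,A)\le t\}$ used in [3]. The dual norm has been replaced by the width of the flat part in the direction $z^*$.

**Definition 2.2.** Let $f\in\mathcal Q(X)$ and $x\in\operatorname{dom}f\setminus\arg\min f$. Using the pair $(\overline{S^<_{f(x)}},S_{f(x)})$, set $\tau_x=\tau(x)$ and define the *Minkowski sublevel set* $S^m(x)=C_{\tau_x}$. For $x\in\arg\min f$ set $\tau_x=0$ and $S^m(x)=S_{f(x)}$. In both cases let
$$N^m(x)=N_{S^m(x)}(x).$$

We have $N\subseteq N^m\subseteq N^<$, and $N^m$ does not change under equivalent renormings. For $x,y\in\operatorname{dom}f$, write $y\preceq x$ if $(f(y),\tau_y)\le(f(x),\tau_x)$ in the lexicographic order, and $y\prec x$ if the inequality is strict.

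**Proposition 2.3.** *Let $f\in\mathcal Q(X)$ and $x\in\operatorname{dom}f$. Then $S^m(x)=\{y:y\preceq x\}$, and this set is closed and convex. If $x\notin\arg\min f$, then $E(x)=\{y:y\prec x\}$ is convex, has nonempty interior and is dense in $S^m(x)$.*

*Proof.* The case of a minimizer is clear. Otherwise $S^m(x)$ lies between $S^<_{f(x)}$ and $S_{f(x)}$, and a point $y$ with $f(y)=f(x)$ belongs to it exactly when $\tau_y\le\tau_x$. This proves the first assertion. The set $E(x)$ is $S^<_{f(x)}$ if $\tau_x=0$, and $\bigcup_{t<\tau_x}C_t$ if $\tau_x>0$. In both cases it is convex and dense in $C_{\tau_x}$. It contains $S_\mu$ for $\inf f<\mu<f(x)$, so it has interior points. □

## 3. Properties of the normal operator

We first check that $N^m$ shares the main properties of $N^a$. We then establish its calculus and relate it to convex subdifferentials.

**Proposition 3.1.** *Let $f\in\mathcal Q(X)$. Then*

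*i) $N^m$ is cyclically quasimonotone;*

*ii) at every $x\in\operatorname{dom}f\setminus\arg\min f$, $N^m(x)\ne\{0\}$ and $N^m$ is cone-usc.*

*Proof.* i) If $x_i^*\in N^m(x_i)$ and $\langle x_i^*,x_{i+1}-x_i\rangle>0$, then $x_{i+1}\notin S^m(x_i)$, that is, $x_i\prec x_{i+1}$. This cannot hold all along a cycle.

ii) By Proposition 2.3, $x$ can be separated from $E(x)$, and $N_{E(x)}(x)=N^m(x)$. Hence $N^m(x)\neq\{0\}$.

Bounded bases are obtained as in [3, Lemma 3.6]. Choose $\mu\in\,]\inf f,f(x)[$, $a\in X$ and $\varepsilon>0$ such that $S_\mu$ contains the ball of center $a$ and radius $2\varepsilon$, while $f(u)>\mu$ whenever $\|u-x\|<\varepsilon$. For such $u\in\operatorname{dom}f$ and $u^*\in N^m(u)$,
$$2\varepsilon\|u^*\|\le\langle u^*,u-a\rangle\le\langle u^*,x-a\rangle+\varepsilon\|u^*\|.$$
So $\Gamma(u)=\{u^*\in N^m(u):\langle u^*,x-a\rangle=1\}$ is a base of $N^m(u)$, contained in the ball of radius $1/\varepsilon$.

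By w\*-compactness, it remains to show that $x^*\in N^m(x)$ whenever a net $x_i$ converges to $x$ and $x_i^*\in\Gamma(x_i)$ converges to $x^*$ in the w\* topology. Let $y\in E(x)$. The closed set $S^m(y)$ does not contain $x$, so eventually it does not contain $x_i$. Then $y\prec x_i$, and $\langle x_i^*,y-x_i\rangle\le0$. Since $(x_i^*)$ is bounded, $\langle x^*,y-x\rangle\le0$. Thus $x^*\in N_{E(x)}(x)=N^m(x)$. □

We call $L$ *proper* on a closed convex set $C$ if $C\cap L^{-1}(K)$ is weakly compact for every norm compact $K\subseteq Y$. This holds, for instance, when $C$ is weakly compact. Taking for $K$ a convergent sequence together with its limit, we see that $L$ then maps closed convex subsets of $C$ onto closed sets.

**Theorem 3.2.** *Let $L:X\to Y$ be a continuous linear surjection.*

*i) If $f\in\mathcal Q(X)$ and $L$ is proper on each sublevel set of $f$, then $v\in\mathcal Q(Y)$ and (2.2) holds for $T=N^m$. Moreover, for each $y\in\operatorname{dom}v$ there is $x_0$ such that $Lx_0=y$, $f(x_0)=v(y)$ and*
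$$N^m_v(y)=\{y^*:L^*y^*\in N^m_f(x_0)\}.$$

*ii) If $h\in\mathcal Q(Y)$, then $h\circ L\in\mathcal Q(X)$ and $N^m_{h\circ L}(x)=L^*N^m_h(Lx)$ on $\operatorname{dom}(h\circ L)$.*

The proof uses a lemma on images of pairs.

**Lemma 3.3.** *Let $(A,B)$ be an admissible pair and $L$ a continuous linear surjection. Then $(\overline{LA},\overline{LB})$ is an admissible pair. Denoting its objects by primes, we have $C'_t=\overline{LC_t}$ and $\tau'(Lx)\le\tau(x)$ for $x\in B$. If $L$ is proper on $B$, then $C'_t=LC_t$, and each $y\in LB$ has a preimage $x\in B$ with $\tau(x)=\tau'(y)$.*

*Proof.* The map $L$ is open, and $\sigma_{LC}=\sigma_C\circ L^*$ for every $C$. This gives admissibility and shows that $C'_t$ and $\overline{LC_t}$ have the same support function. The inequality follows. If $L$ is proper on $B$, then $LC_t$ is closed, and it suffices to choose $x\in C_{\tau'(y)}$ with $Lx=y$. □

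*Proof of Theorem 3.2.* i) The sets $S_\lambda\cap L^{-1}(y)$ are nested and weakly compact, so the infimum defining $v(y)$ is attained. Hence the sublevel sets of $v$ are the closed sets $LS_\lambda$, and the pair of $v$ at each level is the image of the pair of $f$. By Lemma 3.3, $v\in\mathcal Q(Y)$.

Fix $y\in\operatorname{dom}v$. If $y$ minimizes $v$, let $x_0$ be any minimizer of $f$ in $L^{-1}(y)$. Otherwise let $x_0$ be the preimage given by Lemma 3.3 at the level $v(y)$. In both cases $f(x_0)=v(y)$ and $S^m_v(y)=LS^m_f(x_0)$, so (2.1) gives the displayed formula. The inequality in Lemma 3.3 shows that $x_0\preceq x$ for every $x\in\operatorname{dom}f$ with $Lx=y$. Thus $S^m_v(y)\subseteq LS^m_f(x)$ for all these $x$, and (2.2) follows from (2.1).

ii) Since $L$ is open and onto, taking preimages commutes with closures and with Minkowski combinations. A functional that is bounded above on a nonempty set $L^{-1}C$ vanishes on $\ker L$, so it has the form $L^*y^*$. Furthermore, $\sigma_{L^{-1}C}(L^*y^*)=\sigma_C(y^*)$. Consequently $h\circ L\in\mathcal Q(X)$ and $S^m_{h\circ L}(x)=L^{-1}S^m_h(Lx)$, and the formula follows. □

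The next theorem describes $N^m$ without reference to flat parts. We denote by $g_k$ the closed convex envelope of $e^{kf}$.

**Theorem 3.4.** *Let $X$ be reflexive and let $f:X\to\mathbb R$ be continuous and quasiconvex, with*
$$\liminf_{\|x\|\to\infty}f(x)/\log\|x\|>0.$$
*Let $x\notin\arg\min f$.*

*i) For every $x^*\in N^m(x)$ there are $x_k\to x$ and $x_k^*\in\mathbb R_+\partial g_k(x_k)$ such that $x_k^*\to x^*$ in norm.*

*ii) If, along a subsequence, $x_k\to x$ and $x_k^*\in\mathbb R_+\partial g_k(x_k)$ converges weakly to $x^*$, then $x^*\in N^m(x)$.*

Under these assumptions the sublevel sets are weakly compact, $f\in\mathcal Q(X)$, and each $g_k$ is finite and continuous. We need one estimate.

**Lemma 3.5.** *Let $f$ be as in Theorem 3.4, let $\lambda>\inf f$, and let $(A,B)$ be the pair of $f$ at level $\lambda$. Set $G_k=e^{-k\lambda}g_k$. If, along a subsequence, $y_k\to y$ weakly and $\limsup G_k(y_k)\le r$ with $r\in[0,1]$, then $y\in C_r$.*

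*Proof.* Fix $z^*\in X^*$ and $c>\delta(z^*)$, and consider the affine function $\varphi=(z^*-\sigma_A(z^*))/c$. We have $\varphi\le0$ on $S^<_\lambda$ and $\varphi<1$ on $S_\lambda$. By weak compactness, $\varphi<1$ on $S_\mu$ for some $\mu>\lambda$. Hence $\varphi\le e^{k(f-\lambda)}$ on $S_\mu$ for every $k$.

The growth condition gives $\alpha,\beta>0$ such that $\varphi\le\alpha e^{\beta(f-\lambda)}$ outside $S_\mu$. There $f-\lambda>\mu-\lambda>0$, so for large $k$ the inequality $\varphi\le e^{k(f-\lambda)}$ holds on all of $X$. Then $\varphi\le G_k$, and therefore $\varphi(y)\le r$. Letting $c\downarrow\delta(z^*)$, we conclude by (2.4). □

*Proof of Theorem 3.4.* Take $\lambda=f(x)$ and $t=\tau_x$. By convexity,
$$G_k((1-s)a+sb)\le e^{k(f(a)-\lambda)}+s\qquad(a\in S^<_\lambda,\ b\in S_\lambda,\ s\in[0,1]).\tag{3.1}$$

i) Let $Z_k=\{G_k\le t+1/k\}$. By (3.1), each point of a dense subset of $C_t$ belongs to $Z_k$ for large $k$. By Lemma 3.5, weak subsequential limits of points $y_k\in Z_k$ lie in $C_t$. Thus $Z_k\to C_t$ in the sense of Mosco.

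Attouch's theorem [2, Thm. 3.66] states that, in a reflexive space, Mosco convergence of proper lsc convex functions implies that each point of the graph of the limit subdifferential is a norm limit of points of the approximating graphs. Applied to indicator functions, it gives $x_k\in Z_k$ and $x_k^*\in N_{Z_k}(x_k)$ with $(x_k,x_k^*)\to(x,x^*)$. For large $k$ we have $\inf G_k<t+1/k$, so Slater's condition holds and $N_{Z_k}(x_k)\subseteq\mathbb R_+\partial g_k(x_k)$.

ii) Suppose first that $f(y)<\mu<f(x)$. Since $x\notin S_\mu$, Lemma 3.5 at level $\mu$ with $r=1$ gives $g_k(x_k)>e^{k\mu}\ge g_k(y)$ for large $k$.

Suppose next that $y=(1-s)a+sb$ as in (3.1), with $s<r<t$. Since $x\notin C_r$, Lemma 3.5 and (3.1) give $G_k(x_k)>r>G_k(y)$ for large $k$.

In both cases $\langle x_k^*,y-x_k\rangle\le0$ eventually, so $\langle x^*,y-x\rangle\le0$. The points of these two kinds are dense in $C_t$. □

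## 4. Uniqueness of the normal operator

Away from the minimizers, each of $N$, $N^<$, $N^a$ and $N^m$ is computed from the pair $(\overline{S^<_{f(x)}},S_{f(x)})$. We now consider all constructions of this kind.

A *quotient map* is a continuous linear surjection whose adjoint is an isometry. Between Euclidean spaces, the quotient maps are the orthogonal projections followed by linear isometries.

**Definition 4.1.** A *rule* $T$ assigns to each admissible pair $(A,B)$ in each Banach space $X$ a cone-valued operator $T_{A,B}:B\to2^{X^*}$ with
$$N_B(x)\subseteq T_{A,B}(x)\subseteq N_A(x)\qquad\forall x\in B.$$
It is *quasimonotone* if every $T_{A,B}$ is quasimonotone. It is *regular* if its values are convex and w\*-closed, and the restriction of each $T_{A,B}$ to $B\setminus\operatorname{int}A$ is cone-usc with values different from $\{0\}$. It has the *marginal property* if, for every admissible pair and every quotient map $L$:

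(M1) $x\in B$ and $L^*y^*\in T_{A,B}(x)$ imply $y^*\in T_{\overline{LA},\overline{LB}}(Lx)$;

(M2) if $L$ is proper on $B$, $y\in LB$ and $y^*\in T_{LA,LB}(y)$, then $L^*y^*\in T_{A,B}(x)$ for some $x\in B$ with $Lx=y$.

Conditions (M1) and (M2) are the two inclusions of (2.2). A rule may depend on the norm and on the position of the origin, and no continuity with respect to $(A,B)$ is required. Every rule takes the value $\{0\}$ on $\operatorname{int}A$.

**Theorem 4.2.**

*i) The rule $M$ is quasimonotone and regular, and has the marginal property.*

*ii) Every quasimonotone rule $T$ with the marginal property satisfies $T_{A,B}\subseteq M_{A,B}$ for all admissible pairs.*

*iii) If, in addition, $T$ is regular, then $T=M$.*

*The same statements hold for rules defined only on bounded pairs in finite-dimensional Euclidean spaces.*

None of the three properties can be omitted in iii). The rule corresponding to $N$ lacks only regularity, that of $N^<$ only quasimonotonicity, and that of $N^a$ only the marginal property.

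The main step is the following comparison principle. Its proof adds four variables, chosen so that the enlarged pair projects onto the given one and also, in four ways, onto a symmetric planar pair.

**Lemma 4.3.** *Let $T$ be a quasimonotone rule with the marginal property, and let $x^*\in T_{A,B}(\bar x)$ with $\|x^*\|=1$. If $\varphi$ is a continuous affine function such that*
$$\sup_A\varphi\le\sigma_A(x^*)\quad\text{and}\quad\sup_B\varphi\le\sigma_B(x^*),$$
*then $\varphi(\bar x)\le\langle x^*,\bar x\rangle$.*

*Proof.* Write $u(x)=\langle x^*,x\rangle$. For $C\in\{A,B\}$ set $h_C=\sup_Cu$ and $m_C=\inf_Cu$. Since $x^*\in N_A(\bar x)$ and the pair is admissible, $h_A$ and $h_B$ are finite. By admissibility again, $m_A$ and $m_B$ are both finite or both $-\infty$. Define
$$Q_C=\{(s,w)\in\mathbb R^2:\ s\ge m_C,\ w\ge m_C,\ 2s-w\le h_C,\ 2w-s\le h_C\}.$$
These sets are symmetric about the diagonal, and $Q_A\subseteq Q_B$. Give $X\times\mathbb R^4$ the norm $(\|x\|^2+\sum w_i^2)^{1/2}$. Let $\widetilde C$ be the set of $(x,w_1,\dots,w_4)\in C\times\mathbb R^4$ such that
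$$(u(x),w_i)\in Q_C\quad(i=1,\dots,4),\qquad \varphi(x)-u(x)\le2\sum_{i=1}^4\big(w_i-u(x)\big).\tag{4.1}$$
Then $\widetilde A\subseteq\widetilde B$, and both sets are closed and convex.

*Step 1: the projections of $\widetilde C$.* Let $x\in C$, $s=u(x)$ and $p=h_C-s\ge0$. By assumption, $\varphi(x)-s\le p$. Also,
$$(s,w)\in Q_C\iff w\ge m_C\ \text{ and }\ -p\le w-s\le p/2.$$
Give one of the $w_i$ any value allowed by these conditions, and give the other three the allowed value $s+p/2$. Then
$$2\sum_{i=1}^4(w_i-s)\ge2\Big(-p+\frac{3p}2\Big)=p,$$
so (4.1) holds.

Set $P(x,w)=x$ and $L_i(x,w)=(u(x),w_i)$. We have shown that $P\widetilde C=C$ and that $L_i\widetilde C=\{(s,w)\in Q_C:s\in u(C)\}$. The projection of $Q_C$ on the first axis is the closure of the interval $u(C)$. Hence $L_i\widetilde C$ contains the nonempty interior of $Q_C$, and $\overline{L_i\widetilde C}=Q_C$.

*Step 2: $(\widetilde A,\widetilde B)$ is an admissible pair.* Take $x\in\operatorname{int}A$, so that $p=h_A-u(x)>0$, and let all $w_i$ equal $u(x)+p/4$. Every inequality in (4.1) is then strict for $C=A$. Thus $\operatorname{int}\widetilde A\ne\emptyset$.

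The conditions (4.1) form a finite system $\ell_j\le b_j(C)$, where the continuous linear functionals $\ell_j$ are the same for $A$ and $B$. Let a continuous linear functional $\ell$ be bounded above on $\widetilde A$. We have just verified Slater's condition, so there are multipliers $\mu_j\ge0$ such that $\ell-\sum\mu_j\ell_j$ is bounded above on $A\times\mathbb R^4$. This functional must have the form $(z^*,0)$ with $z^*\in D$. It is therefore bounded above on $B\times\mathbb R^4$, and so $\ell$ is bounded above on $\widetilde B$.

*Step 3: use of the symmetry.* The map $P$ is a quotient map. It is proper on $\widetilde B$, because $|w_i-u(x)|\le h_B-u(x)$ there. By (M2), there is $\bar w$ such that
$$(\bar x,\bar w)\in\widetilde B\quad\text{and}\quad(x^*,0)\in T_{\widetilde A,\widetilde B}(\bar x,\bar w).$$
Put $\bar s=u(\bar x)$. Since $\|x^*\|=1$, each $L_i$ is a quotient map onto the Euclidean plane, and $L_i^*(1,0)=(x^*,0)$. Applying (M1) to $L_i$ and then to the exchange of the two coordinates, we get
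$$(1,0)\in T_{Q_A,Q_B}(\bar s,\bar w_i),\qquad(0,1)\in T_{Q_A,Q_B}(\bar w_i,\bar s).$$
The two products
$$\langle(1,0),(\bar w_i,\bar s)-(\bar s,\bar w_i)\rangle\quad\text{and}\quad\langle(0,1),(\bar s,\bar w_i)-(\bar w_i,\bar s)\rangle$$
both equal $\bar w_i-\bar s$. Quasimonotonicity forces $\bar w_i\le\bar s$ for every $i$. The last inequality in (4.1) now gives $\varphi(\bar x)\le\bar s$. □

*Proof of Theorem 4.2.* i) On $B\setminus\operatorname{int}A$, the operator $M_{A,B}$ is the operator $N^m$ of the function (2.3). Proposition 3.1 gives quasimonotonicity and regularity. Conditions (M1) and (M2) follow from Lemma 3.3 and (2.1).

ii) Let $x^*\in T_{A,B}(\bar x)$ with $\|x^*\|=1$. Then $\sigma_A(x^*)\le\langle x^*,\bar x\rangle\le\sigma_B(x^*)$. If $\delta(x^*)=0$, then $x^*\in N_B(\bar x)\subseteq M_{A,B}(\bar x)$. Otherwise define $t\in[0,1]$ by
$$\langle x^*,\bar x\rangle=\sigma_A(x^*)+t\,\delta(x^*),$$
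so that $x^*\in N_{C_t}(\bar x)$. For $z^*\in D$ and $c>\delta(z^*)$, the function
$$\varphi=\sigma_A(x^*)+\frac{\delta(x^*)}{c}\big(z^*-\sigma_A(z^*)\big)$$
satisfies the assumptions of Lemma 4.3. Hence $\langle z^*,\bar x\rangle\le\sigma_A(z^*)+tc$. Letting $c\downarrow\delta(z^*)$ and using (2.4), we obtain $\bar x\in C_t$. Thus $C_{\tau(\bar x)}\subseteq C_t$, and $x^*\in M_{A,B}(\bar x)$.

iii) We drop the subscripts. Suppose that $x^*\in M(x)\setminus T(x)$; necessarily $x\notin\operatorname{int}A$. By separation there is $d_0\in X$ such that $\langle x^*,d_0\rangle>0$ and $\langle y^*,d_0\rangle\le0$ for all $y^*\in T(x)$. Take $a\in\operatorname{int}A$ and $d=d_0+\varepsilon(a-x)$ with $\varepsilon>0$ small. Since $T(x)\subseteq N_A(x)$,
$$\langle x^*,d\rangle>0,\qquad\langle y^*,d\rangle<0\quad\forall y^*\in T(x)\setminus\{0\}.\tag{4.2}$$

The ray $\{x+sd:s>0\}$ meets $\operatorname{int}B$. Otherwise separation would give a nonzero $y^*\in N_B(x)\subseteq T(x)$ with $\langle y^*,d\rangle\ge0$, contrary to (4.2). Thus $x+sd\in B$ for small $s>0$. Moreover $x+sd\notin A$, because $x^*\in N_A(x)$ and $\langle x^*,d\rangle>0$.

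By regularity and (4.2), for small $s>0$ there is $y_s^*\in T(x+sd)$ with $\langle y_s^*,d\rangle<0$. By ii), $y_s^*\in M(x+sd)$. Since $x^*\in M(x)$ and $\langle x^*,d\rangle>0$, this contradicts the quasimonotonicity of $M$.

Finally, if $X$ is Euclidean and $B$ is bounded, then all the pairs used in Lemma 4.3 are bounded pairs in Euclidean spaces. This proves the last assertion. □

The same argument shows that admissibility is the exact limit for polyhedral pairs. Linear images of polyhedra are closed, so in this setting it is natural to require (M2) without properness.

**Proposition 4.4.** *Let $T$ be a quasimonotone rule defined on all polyhedral pairs in Euclidean spaces, admissible or not. Assume that (M1) and (M2) hold for all quotient maps, proper or not. If a polyhedral pair $(A,B)$ is not admissible, then $T_{A,B}=\{0\}$ on a nonempty open subset of $B\setminus A$. If $B$ is the whole space, this holds on all of $B\setminus A$.*

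*Proof.* Let $\bar x\in B\setminus A$ and $x^*\in T_{A,B}(\bar x)$ with $\|x^*\|=1$. We claim that $\sigma_B(x^*)<+\infty$. Otherwise we repeat the proof of Lemma 4.3 with $h_B=+\infty$, the inequalities involving $h_B$ being void. In Step 1, for $C=B$, the three free coordinates are taken large enough. All the sets are polyhedral and $\operatorname{int}\widetilde A\neq\emptyset$ as before, while admissibility and properness are not needed. We obtain $\varphi(\bar x)\le\langle x^*,\bar x\rangle$ for every affine $\varphi$ with $\sup_A\varphi\le\sigma_A(x^*)$. Since $\bar x\notin A$, such functions take arbitrarily large values at $\bar x$. This contradiction proves the claim.

It follows that $x^*\le0$ on the recession cone $R$ of $B$. If $\bar x\in\operatorname{int}A+R$, then $\langle x^*,\bar x\rangle<\sigma_A(x^*)$, contrary to $x^*\in N_A(\bar x)$. So $T_{A,B}=\{0\}$ on the open set $(\operatorname{int}A+R)\setminus A$.

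The barrier cone of a polyhedron is the polar of its recession cone. Hence, if the pair is not admissible, $R$ is strictly larger than the recession cone of $A$, and this open set is nonempty. It equals $B\setminus A$ when $B$ is the whole space. □

The last case includes the flat part of the function in [3, Example 2.1].

## 5. Quasiconvex programming

As in [3], $S_{str}(T\setminus\{0\},K)$ denotes the set of $x\in K$ for which some nonzero $x^*\in T(x)$ satisfies $\langle x^*,z-x\rangle\ge0$ for all $z\in K$. We first note that $N^m$ can replace $N^a$ in the variational formulation of a quasiconvex program.

**Proposition 5.1.** *Let $f\in\mathcal Q(X)$ be real-valued and continuous, and let $K$ be a closed convex set disjoint from $\arg\min f$. Every element of $S_{str}(N^m\setminus\{0\},K)$ minimizes $f$ on $K$. If $K\cap S_\lambda$ is nonempty and weakly compact for some $\lambda$, then $S_{str}(N^m\setminus\{0\},K)\ne\emptyset$.*

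*Proof.* Let $x$ be a solution, with functional $x^*$. The set $S^<_{f(x)}$ is open and $x^*\in N^<(x)\setminus\{0\}$, so $\langle x^*,z-x\rangle<0$ for all $z\in S^<_{f(x)}$. Hence this set does not meet $K$.

For existence, the sets $K\cap S^m(x)$, $x\in K\cap S_\lambda$, form a chain of nonempty weakly compact sets. A common point $x_0$ satisfies $x_0\preceq x$ for all $x\in K$, so $E(x_0)\cap K=\emptyset$. By Proposition 2.3, some $x^*\ne0$ satisfies $\sup_{E(x_0)}x^*\le\inf_Kx^*$. Since $x_0\in K\cap\overline{E(x_0)}$, both sides equal $\langle x^*,x_0\rangle$. Thus $x^*\in N^m(x_0)$ and $x_0$ is a solution. □

When $f$ has flat parts, the variational inequality in general selects only some of the minimizers. If the constraint has the form $Lx\in K$, one may solve the problem directly, or first eliminate the free variables and then minimize $v$ on $K$. We show that the two procedures make the same selection, and that this characterizes $N^m$.

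For a rule $T$ and $x\in\operatorname{dom}f\setminus\arg\min f$, we write $T_f(x)=T_{A,B}(x)$, where $(A,B)$ is the pair of $f$ at level $f(x)$.

**Theorem 5.2.** *i) Under the assumptions of Theorem 3.2 i), for every convex set $K\subseteq Y$,*
$$L\Big(S_{str}\big(N^m_f\setminus\{0\},L^{-1}K\big)\Big)=S_{str}\big(N^m_v\setminus\{0\},K\big).\tag{5.1}$$

*ii) Let $T$ be a rule with closed convex values, defined on the bounded pairs in Euclidean spaces. Suppose that, for every continuous quasiconvex $f$ with bounded sublevel sets on a Euclidean space:*

- *outside $\arg\min f$, the operator $T_f$ is quasimonotone and cone-usc, with values different from $\{0\}$;*
- *(5.1) holds with $T$ in place of $N^m$ for every quotient map $L$ and every closed half-space $K$ disjoint from $\arg\min v$.*

*Then $T_f=N^m_f$ outside $\arg\min f$ for all these functions.*

*Proof.* i) Let $x$ solve the problem on $L^{-1}K$, with functional $x^*$. This functional is bounded below on $x+\ker L$, so $x^*=L^*y^*$ for some $y^*\ne0$. By Theorem 3.2, $y^*\in N^m_v(Lx)$, and $Lx$ solves the problem on $K$. Conversely, let $y$ solve the problem on $K$, with functional $y^*$. Then the point $x_0$ of Theorem 3.2 solves the problem on $L^{-1}K$, with functional $L^*y^*\ne0$.

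ii) Given a bounded pair $(A,B)$, take $f=f_{A,B}$. On $\{f=1\}=B\setminus\operatorname{int}A$ we have $T_f=T_{A,B}$, so the rule is quasimonotone and regular. For a quotient map $L$ we have in the same way $T_v=T_{LA,LB}$ on $\{v=1\}=LB\setminus\operatorname{int}LA$. By Theorem 4.2, it remains to verify (M1) and (M2).

Both are trivial for $y^*=0$, so let $y^*\ne0$. In either condition, with $y=Lx$ in the case of (M1), we have $y\in LB$ and $y^*\in N_{LA}(y)$. Hence $v(y)=1$, and the half-space $K=\{z:\langle y^*,z-y\rangle\ge0\}$ is disjoint from $\operatorname{int}LA\supseteq\arg\min v$. The point $y$ solves the problem on $K$ if and only if $y^*\in T_v(y)$. A point $x\in L^{-1}(y)$ solves the problem on $L^{-1}K$ if and only if $L^*y^*\in T_f(x)$.

One inclusion in (5.1) therefore gives (M1). In the situation of (M2), the other inclusion gives $x\in L^{-1}(y)$ with $L^*y^*\in T_f(x)\subseteq N^<_f(x)$. As in Proposition 5.1, $x$ minimizes $f$ on $L^{-1}K$. So $f(x)=v(y)=1$, which means that $x\in B$ and $L^*y^*\in T_{A,B}(x)$. This is (M2). □
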